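# A Short Convergence Proof of ADMM for Nonlinear Matrix Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Awari, Gillis and Vandaele for the alternating direction method of multipliers (ADMM) applied to nonlinear matrix decompositions, $X\approx f(WH)$. The hypotheses and conclusions are unchanged, including the threshold $\rho>2L$ on the penalty parameter. One estimate for the last subproblem, evaluated at two points, shows that the iterates are bounded and that the augmented Lagrangian drops whenever they move. The remaining conclusions follow together, because every limit point is then a fixed point. The proof uses no sufficient decrease inequality, no modulus of strong convexity for the factors, and no summation over the iterations.

## 1. Introduction

A low-rank model describes a matrix $X\in\mathbb{R}^{m\times n}$ through two thin factors, $W\in\mathbb{R}^{m\times r}$ and $H\in\mathbb{R}^{r\times n}$. In a nonlinear matrix decomposition (NMD), a scalar function $f$ is applied to each entry of their product, so that $X\approx f(WH)$. Awari, Gillis and Vandaele [1] compute NMDs by introducing the variable $T=WH$ and applying ADMM. Their main theorem [1, Theorem S1] concerns a nonnegative loss whose gradient in $T$ is $L$-Lipschitz, with a ridge penalty on the factors. It states that, for $\rho>2L$, the augmented Lagrangian converges monotonically, the increments and residuals vanish, and limit points exist and are stationary.

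**Contributions.** We prove this theorem in full from one lemma about a single ADMM step, using only elementary calculus and compactness. We also recover the boundedness of the iterates [1, Corollary S1]. The individual tools are classical and are credited below. Our contribution is to combine them so that the usual sufficient decrease analysis is no longer needed.

**Outline.** Section 2 reviews earlier proofs, and Section 3 explains which of their steps can be removed. Section 4 states the algorithm and the assumptions. Section 5 contains the whole proof. Section 6 illustrates its scope on two examples.

## 2. Background on nonconvex ADMM

The standard analysis was developed by Hong, Luo and Razaviyayn [2] and by Li and Pong [3]. One bounds the change in the multiplier by the change in the last primal block. One then proves a *sufficient decrease* inequality: the augmented Lagrangian drops by at least a fixed multiple of the squared increments. Finally, one bounds the Lagrangian from below, sums over the iterations, and takes limits in the optimality conditions. The proof in [1] follows this plan, with three lemmas and a corollary before the theorem.

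The estimates closest to ours are in two later papers. Wang, Yin and Zeng [4, Lemma 5] treat the last block and the multiplier in one computation, which corresponds to our evaluation at $Y=T$ below. Themelis and Patrinos [5] simplify the two-block theory through the Douglas–Rachford envelope and obtain tight parameter ranges. Their Proposition 3.3(ii) corresponds to our evaluation at $Y=W^+H^+$. Both papers consider linear constraints, and both go through sufficient decrease.

Bilinear constraints were analyzed by Hajinezhad et al. [6] for nonnegative matrix factorization. Gao, Goldfarb and Curtis [7] prove subsequential convergence, for large $\rho$, for a broad class of multiaffine constraints that includes $T=WH$. Hien and Papadimitriou [8] handle nonlinear constraints with a majorized variant of ADMM.

Our final step comes from an older source, the compactness argument of Zangwill [9] and Meyer [10] for strictly monotone algorithms. We write it out in full. No result quoted in this section is used in the proof.

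## 3. Motivations

Two observations shorten the analysis.

a) *Monotonicity and boundedness come from the same function.* Let $\varphi$ be the objective of the $T$-subproblem, $T^+$ its minimizer, and $R^+$ the new residual. The dual update puts the augmented Lagrangian at the level $\min\varphi+\rho\|R^+\|^2$. The product of the new factors is at distance $\|R^+\|$ from $T^+$, and there $\varphi$ is below this level. The previous $T$ is at least twice as far away, and there $\varphi$ is above it. These two comparisons give the lower bound and the monotonicity.

b) *The size of the decrease is irrelevant.* Once the iterates are bounded, it suffices to know that a step which preserves the value of the Lagrangian does not move. For the $W$- and $H$-updates, this is just uniqueness of the minimizer. The vanishing of the increments, feasibility and stationarity then come from one limiting argument.

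## 4. ADMM for NMD

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Given a loss $d$, let $\ell(T)=d(X,f(T))$. The regularized problem is

$$
\min_{W,H,T}\ \ell(T)+\frac{\mu}{2}\big(\|W\|^2+\|H\|^2\big)\quad\text{subject to}\quad T=WH, \tag{1}
$$

and its augmented Lagrangian is

$$
\widetilde L(W,H,T,\Lambda)=\ell(T)+\langle\Lambda,T-WH\rangle+\frac{\rho}{2}\|T-WH\|^2+\frac{\mu}{2}\big(\|W\|^2+\|H\|^2\big). \tag{2}
$$

One ADMM step goes from $\mathcal X=(W,H,T,\Lambda)$ to $\mathcal X^+=(W^+,H^+,T^+,\Lambda^+)$, where

$$
\begin{aligned}
W^+&\in\operatorname*{argmin}_{U}\ \widetilde L(U,H,T,\Lambda),\\
H^+&\in\operatorname*{argmin}_{V}\ \widetilde L(W^+,V,T,\Lambda),\\
T^+&\in\operatorname*{argmin}_{Y}\ \widetilde L(W^+,H^+,Y,\Lambda),\\
\Lambda^+&=\Lambda+\rho R^+,\qquad R^+:=T^+-W^+H^+ .
\end{aligned} \tag{3}
$$

Repeating this step from an arbitrary $\mathcal X^0$ gives the iterates $\mathcal X^k=(W^k,H^k,T^k,\Lambda^k)$. We write $R^k=T^k-W^kH^k$ and $\widetilde L^k=\widetilde L(\mathcal X^k)$. The hypotheses are those of [1, Assumption S1].

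**Assumption 1.**

- (A1) The function $\ell$ is nonnegative on $\mathbb{R}^{m\times n}$.
- (A2) It is differentiable, with an $L$-Lipschitz gradient.
- (A3) The parameters are constants satisfying $\rho>2L$ and $\mu>0$.

The step is well defined. The first two subproblems minimize a convex quadratic plus a ridge term, so each has exactly one solution. The third has a solution because its objective is continuous and, by (A1), coercive.

## 5. Convergence Analysis

### One step of ADMM

**Lemma 1.** *Let Assumption 1 hold, and let $\mathcal X$ and $\mathcal X^+$ satisfy (3).*

*(a) We have $\Lambda^+=-\nabla\ell(T^+)$ and*

$$
\widetilde L(\mathcal X^+)\ \ge\ \frac{\mu}{2}\big(\|W^+\|^2+\|H^+\|^2\big)+\frac{\rho}{4}\|R^+\|^2 .
$$

*(b) If $\Lambda=-\nabla\ell(T)$, then $\widetilde L(\mathcal X^+)\le\widetilde L(\mathcal X)$, with equality only if $\mathcal X^+=\mathcal X$.*

*Proof.* Let $\varphi(Y)=\widetilde L(W^+,H^+,Y,\Lambda)$. Since $T^+$ minimizes $\varphi$ and $\Lambda^+=\Lambda+\rho R^+$,

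$$
0=\nabla\varphi(T^+)=\nabla\ell(T^+)+\Lambda^+,
\qquad
\widetilde L(\mathcal X^+)=\varphi(T^+)+\rho\|R^+\|^2 . \tag{4}
$$

For any $Y$, put $D=Y-T^+$. Integrating $\nabla\varphi-\nabla\varphi(T^+)$ along the segment from $T^+$ to $Y$ gives

$$
\varphi(Y)-\varphi(T^+)=\frac{\rho}{2}\|D\|^2+\int_0^1\big\langle\nabla\ell(T^++sD)-\nabla\ell(T^+),\,D\big\rangle\,ds .
$$

The integral is at most $\frac L2\|D\|^2$ in absolute value, and $\frac L2<\frac\rho4$. Hence

$$
\frac{\rho}{4}\|Y-T^+\|^2\ \le\ \varphi(Y)-\varphi(T^+)\ \le\ \frac{3\rho}{4}\|Y-T^+\|^2, \tag{5}
$$

and both inequalities are strict unless $Y=T^+$.

(a) Take $Y=W^+H^+$, so that $\|Y-T^+\|=\|R^+\|$. By (4) and the upper bound in (5),

$$
\widetilde L(\mathcal X^+)-\frac{\rho}{4}\|R^+\|^2\ \ge\ \varphi(W^+H^+)=\ell(W^+H^+)+\frac{\mu}{2}\big(\|W^+\|^2+\|H^+\|^2\big),
$$

and $\ell\ge0$.

(b) Take $Y=T$. We have $\|R^+\|\le\frac12\|T-T^+\|$, because $\rho R^+=\Lambda^+-\Lambda=\nabla\ell(T)-\nabla\ell(T^+)$ and $L<\rho/2$. By (4), the lower bound in (5), and the minimality of $H^+$ and $W^+$,

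$$
\widetilde L(\mathcal X^+)\ \le\ \varphi(T^+)+\frac{\rho}{4}\|T-T^+\|^2\ \le\ \varphi(T)\ \le\ \widetilde L(W^+,H,T,\Lambda)\ \le\ \widetilde L(\mathcal X).
$$

Equality in the second inequality forces $T^+=T$, and hence $\Lambda^+=\Lambda$. Equality in the last two forces $H^+=H$ and $W^+=W$, since these minimizers are unique. ∎

### Convergence to stationary points

**Theorem 1** ([1, Theorem S1 and Corollary S1]). *Under Assumption 1, the iterates $\mathcal X^k$ are bounded, and:*

*(i) the sequence $(\widetilde L^k)_{k\ge1}$ is nonincreasing and has a finite limit;*

*(ii) $\mathcal X^{k+1}-\mathcal X^k\to0$, that is, the increments of all four blocks vanish;*

*(iii) $R^k\to0$, so that all limit points are feasible;*

*(iv) limit points exist, and each limit point $\mathcal X^\star=(W^\star,H^\star,T^\star,\Lambda^\star)$ solves the KKT system of (1):*

$$
T^\star=W^\star H^\star,\qquad
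\nabla\ell(T^\star)+\Lambda^\star=0,\qquad
\Lambda^\star(H^\star)^\top=\mu W^\star,\qquad
(W^\star)^\top\Lambda^\star=\mu H^\star . \tag{6}
$$

*Proof.* For $k\ge1$, Lemma 1(a) gives $\Lambda^k=-\nabla\ell(T^k)$ and $\widetilde L^k\ge0$, so Lemma 1(b) gives (i). Since $\widetilde L^k\le\widetilde L^1$, Lemma 1(a) also bounds $W^k$, $H^k$ and $R^k$. Thus $T^k=W^kH^k+R^k$ and $\Lambda^k=-\nabla\ell(T^k)$ are bounded too, and limit points exist.

Let $(\mathcal X,\mathcal X^+)$ be any limit point of the bounded sequence of pairs $(\mathcal X^k,\mathcal X^{k+1})$. This pair satisfies (3). Indeed, the first line of (3) says that $\widetilde L(W^+,H,T,\Lambda)\le\widetilde L(U,H,T,\Lambda)$ for every $U$, which passes to the limit by continuity, and likewise for the other lines. Continuity also gives

$$
\Lambda=-\nabla\ell(T),\qquad \widetilde L(\mathcal X^+)=\lim_k\widetilde L^k=\widetilde L(\mathcal X).
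$$

By Lemma 1(b), $\mathcal X^+=\mathcal X$.

The bounded sequence $\mathcal X^{k+1}-\mathcal X^k$ therefore has $0$ as its only limit point. This proves (ii), and (iii) follows from $\rho R^{k+1}=\Lambda^{k+1}-\Lambda^k$.

Finally, after passing to a further subsequence, any limit point $\mathcal X^\star$ of the iterates is the first member of such a pair. So (3) holds with $\mathcal X=\mathcal X^+=\mathcal X^\star$. Its last line gives $T^\star=W^\star H^\star$. Its first three lines imply that the gradients of $\widetilde L$ in $W$, $H$ and $T$ vanish at $\mathcal X^\star$. As $T^\star=W^\star H^\star$, these gradients are

$$
\mu W^\star-\Lambda^\star(H^\star)^\top,\qquad \mu H^\star-(W^\star)^\top\Lambda^\star,\qquad \nabla\ell(T^\star)+\Lambda^\star,
$$

which proves (6). ∎

## 6. Examples

Neither example is needed for the proof.

### 6.1. Regularizers without sufficient decrease

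Replace the ridge penalty by $g(W)+h(H)$, where $g$ and $h$ are nonnegative, differentiable, strictly convex and coercive. The factor subproblems still have unique solutions, and a bound on $g(W^k)+h(H^k)$ still bounds the factors. Section 5 therefore applies, with $\nabla g(W^\star)$ and $\nabla h(H^\star)$ in place of $\mu W^\star$ and $\mu H^\star$.

For instance, take $g(W)=\|W\|^4$, $h(H)=\|H\|^4$ and $\ell=0$. One step sends $(W,0,0,0)$ to the origin and lowers $\widetilde L$ by $\|W\|^4$. No constant $c>0$ makes this at least $c\|W^+-W\|^2$ for all $W$. So the argument works even where the sufficient decrease inequality is false.

### 6.2. Failure at $\rho=2L$

The rounded constants in (5) lose nothing in the range of $\rho$. The following example is in the spirit of the tightness results of [5]. Let $m=n=r=1$ and

$$
\ell(t)=\begin{cases}1-t^2/2,&|t|\le1,\\ (|t|-2)^2/2,&|t|\ge1.\end{cases}
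$$

Then (A1) and (A2) hold with $L=1$. Take $\rho=2$, any $\mu>0$, and $\mathcal X^0=(0,0,1,1)$. The factors stay at zero. The first $T$-subproblem minimizes the strictly convex function $\ell(t)+t+t^2$, whose derivative vanishes at $t=-1$. Hence $\mathcal X^1=-\mathcal X^0$, and by symmetry $\mathcal X^k=(-1)^k\mathcal X^0$. Conclusions (ii)–(iv) all fail.

## 7. Conclusion

The convergence theorem of [1] follows from estimate (5), evaluated at $W^+H^+$ and at $T$, together with one compactness argument. The factor updates enter only through their optimality and uniqueness. The argument is qualitative: it does not derive the square-summability of the increments, which is an intermediate step in [1] but is not part of the theorem. As in [1], nonsmooth losses and indefinitely adapted penalty parameters are not covered.

## References

Statement numbers refer to the arXiv versions.

[1] A. Awari, N. Gillis, A. Vandaele, Alternating direction method of multipliers for nonlinear matrix decompositions, arXiv:2512.17473.

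[2] M. Hong, Z.-Q. Luo, M. Razaviyayn, Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems, SIAM J. Optim. 26 (2016) 337–364. arXiv:1410.1390.

[3] G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, SIAM J. Optim. 25 (2015) 2434–2460. arXiv:1407.0753.

[4] Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, J. Sci. Comput. 78 (2019) 29–63. arXiv:1511.06324.

[5] A. Themelis, P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, SIAM J. Optim. 30 (2020) 149–181. arXiv:1709.05747.

[6] D. Hajinezhad, T.-H. Chang, X. Wang, Q. Shi, M. Hong, Nonnegative matrix factorization using ADMM: algorithm and convergence analysis, in: Proc. IEEE ICASSP, 2016.

[7] W. Gao, D. Goldfarb, F. E. Curtis, ADMM for multiaffine constrained optimization, Optim. Methods Softw. 35 (2020) 257–303. arXiv:1802.09592.

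[8] L. T. K. Hien, D. Papadimitriou, Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints, arXiv:2201.07657.

[9] W. I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, 1969.

[10] R. R. Meyer, Sufficient conditions for the convergence of monotonic mathematical programming algorithms, J. Comput. System Sci. 12 (1976) 108–121.
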